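# Degenerate maxima of vicious walkers and rare thermal fluctuations of the directed polymer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the probability density that the top path of $N$ non-intersecting Brownian bridges, or the Airy$_2$ process minus a parabola, reaches its maximal height at $k$ different times. For every $k$ it is an explicit $k\times k$ determinant. We give two applications. The first concerns the continuum directed polymer with one free end and length $t\to\infty$. We prove that $k$ thermal replicas end in $k$ disjoint compact intervals, on the scale $t^{2/3}$, with probability asymptotic to an explicit constant times $t^{-(k-1)/3}$. We also identify the limit law of the rare two-valley samples that carry the thermal variance. This establishes the droplet picture for the end-point of this model, with its amplitudes. The second concerns zero temperature. In the Airy sheet, the probability that an interval contains the free end of no optimal polymer, whatever its starting point, is an explicit integral of the density of triple maxima.

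## I. Introduction and motivations

The ground state of a directed polymer with one free end is an extreme value problem. Its rescaled energy and end-point are the maximum and the maximizer of
$$H(x)=\mathcal A_2(x)-x^2,$$
where $\mathcal A_2$ is the Airy$_2$ process. Rambeau and Schehr [1] approached this problem by computing the joint law of the maximal height of $N$ vicious walkers and of the time at which it is reached. The limit law was then found by Moreno Flores, Quastel and Remenik [2] and by Schehr [3], whose formulas were matched in [4].

The ground state does not account for the thermal fluctuations. Let $Z(t,x)$ be the partition function of the continuum polymer,
$$\partial_tZ=\tfrac12\partial_x^2Z+\xi Z,\qquad Z(0,\cdot)=\delta_0, \tag{1}$$
where $\xi$ is space-time white noise. In a typical sample, the end-point law $Z(t,x)\,dx/\int Z$ is concentrated in a window of width of order one [5]. Yet its variance $\mathrm{Var}_t$ has disorder average exactly $t$ [6].

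Mézard [7], Fisher and Huse [8], and Hwa and Fisher [9] explained this by *droplets*. In a fraction of order $t^{-1/3}$ of the samples, two valleys at distance $t^{2/3}$ have free energies that differ by $O(1)$, and these samples dominate the thermal moments. The amplitudes were computed by Le Doussal and Monthus [10] for the toy model, in which $\mathcal A_2$ is replaced by a Brownian motion. For the KPZ fixed point, the probability of nearly degenerate maxima was estimated up to constants in [11, 12].

Here we compute the density $D_k(x_1,\dots,x_k)$ for $H$ to be maximal at $k$ points simultaneously (Theorem 2). We then prove the droplet picture for the end-point of (1) (Theorems 3 and 4). In particular, for every integer $n\ge1$, as $t\to\infty$,
$$\mathbb E\big[(\mathrm{Var}_t)^n\big]\sim 4^n\Big(\frac t2\Big)^{\frac{4n-1}3}\,\frac{(n-1)!^2}{(2n-1)!}\int_{x<y}(y-x)^{2n}D_2(x,y)\,dx\,dy . \tag{2}$$

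The same densities answer a question about the geometry at zero temperature. As the starting point of an optimal polymer moves along the line, its free end moves by jumps. Gu, Quastel and Xian [14] and Zhang [15] expressed the probability that an interval of *starting points* contains no jump through the Airy$_1$ covariance. We treat the other end of the polymers. In the Airy sheet [13], the set $\mathcal E$ of all optimal *end-points* satisfies (Theorem 5)
$$\mathbb P\big(\mathcal E\cap[0,r]=\emptyset\big)=\int_{\mathbb R}dz\int_{y_1<z<y_2<z+r<y_3}D_3(y_1,y_2,y_3)\,dy . \tag{3}$$
For growth from a flat substrate, this is the probability that a segment of length $r$ has no descendant at time one. To our knowledge, neither (2) nor (3) has been proved before.

Section II treats one Brownian path and then $N$ vicious bridges, and Section III treats the Airy process. The thermal fluctuations are studied in Section IV, and formula (3) is proved in Section V. Two appendices contain the estimates and an integration by parts.

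## II. Degenerate maxima of $N$ vicious bridges

### A. Definition of the densities

All Brownian motions have variance $2$ per unit time. We call the time of the walkers $x$, since it becomes the transverse coordinate of the polymer.

Let $h$ be a random continuous function on an interval. Cut the interval at points $b_1<\dots<b_{n-1}$, with $n\ge2$, into pieces $J_1,\dots,J_n$, and put
$$G(a)=\mathbb P\Big(\max_{J_i}h\le a_i,\ 1\le i\le n\Big).$$
For $S\subset\{1,\dots,n\}$ write $\partial_S=\prod_{i\in S}\partial/\partial a_i$ and $J_S=\prod_{i\in S}J_i$. We say that $h$ has *degeneracy densities* $\rho_k$ if, for every partition and every nonempty $S$, the derivative $\partial_SG$ exists, is continuous, and satisfies
$$\partial_SG(m,\dots,m)=\int_{J_S}\rho_{|S|}(x;m)\,dx . \tag{4}$$
The left side is the joint density at $(m,\dots,m)$ of the maxima over the $J_i$, $i\in S$, on the event that $h\le m$ elsewhere. In particular, $\rho_1$ is the joint density of the maximizer and the maximum.

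### B. One path

Let $P_t(z)=(4\pi t)^{-1/2}e^{-z^2/4t}$. The propagator killed at level $a$, the first passage density and the wall-to-wall propagator are
$$Q^t_a(v,w)=[P_t(v-w)-P_t(2a-v-w)]\mathbf 1_{v,w<a},$$
$$f_t(z)=-2P_t'(z)\mathbf 1_{z>0},\qquad \ell(t)=(4\pi t^3)^{-1/2}\,\mathbf 1_{t>0}.$$

Let $\phi(x,u)$ and $\psi(x,u)$ solve $\partial_x\phi=\partial_u^2\phi$ and $\partial_x\psi=-\partial_u^2\psi$. We shall only use the Gaussian functions (9) and the Airy functions (11). For these, the integrals in the proof of Lemma 1 converge absolutely; the Airy case is checked in Appendix A. Put
$$\phi^a(u)=[\phi(b_1,u)-\phi(b_1,2a-u)]\mathbf 1_{u<a},$$
and define $\psi^a$ in the same way at time $b_{n-1}$. A path that stays below the barrier and has heights $u_1,\dots,u_{n-1}$ at the cuts has weight
$$w_a(u)=\phi^{a_1}(u_1)\prod_{i=2}^{n-1}Q^{|J_i|}_{a_i}(u_{i-1},u_i)\ \psi^{a_n}(u_{n-1}). \tag{5}$$
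Each factor depends on a single $a_i$ and is locally Lipschitz in it. Finally, set
$$U(x)=-2\partial_u\phi(x,m),\qquad \tilde U(x)=-2\partial_u\psi(x,m).$$

**Lemma 1.** *If $T\subset\{1,\dots,n\}$ has $l\ge1$ elements, then at $a=(m,\dots,m)$*
$$\int\partial_Tw_a\,du=\int_{J_T}U(x_1)\,\ell(x_2-x_1)\cdots\ell(x_l-x_{l-1})\,\tilde U(x_l)\,dx . \tag{6}$$

*Proof.* For $v,w<m$, the additivity of first passage times gives
$$\partial_mQ^t_m(v,w)=f_t(2m-v-w)=\int_0^tf_s(m-v)f_{t-s}(m-w)\,ds. \tag{7}$$
The function $-2\partial_u\phi(x,m+z)$ is a bounded solution of the heat equation for $x\in J_1$, $z\ge0$. It tends to zero, uniformly in $z$, at the left end of $J_1$. By optional stopping it is determined by its values at $z=0$, so
$$\partial_m\phi^m(v)=-2\partial_u\phi(b_1,2m-v)=\int_{J_1}U(x)f_{b_1-x}(m-v)\,dx . \tag{8}$$
The same holds for $\psi^m$ on $J_n$.

Each derivative thus inserts one contact with the wall in the corresponding interval. The heights between the contacts are integrated out by the Gaussian identities
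$$\int f_s(m-v)Q_m^t(v,w)\,dv=f_{s+t}(m-w),\qquad \int f_s(z)f_t(z)\,dz=-2P''_{s+t}(0)=\ell(s+t),$$
$$\int\phi^m(v)f_{x-b_1}(m-v)\,dv=-2\int_{\mathbb R}\phi(b_1,v)P'_{x-b_1}(m-v)\,dv=U(x),$$
and by the analogue of the last one for $\psi$. This gives (6). ∎

### C. $N$ paths

Consider $N$ non-intersecting bridges from $0$ to $0$ on $[0,1]$, and let $a\in(0,\infty)^n$. Take
$$\phi_j(x,u)=\partial_u^jP_x(u),\qquad \psi_j(x,u)=\partial_u^jP_{1-x}(u),\qquad 0\le j<N. \tag{9}$$
Let $C(a)$ be the matrix whose entry $(j,j')$ is $\int w_a\,du$ for the pair $(\phi_j,\psi_{j'})$, and write $C_m=C(m,\dots,m)$. Now $U(x)$ and $\tilde U(x)$ are vectors of Hermite functions.

**Theorem 1.** *For positive heights, the top bridge has the degeneracy densities*
$$\rho_k(x;m)=\frac{\det C_m}{\det C_\infty}\ \det_{1\le i,j\le k}\Big[\tilde U(x_i)^{\mathsf T}C_m^{-1}U(x_j)-\ell(x_j-x_i)\Big].$$

For $k=1$ this is the formula of [1], in a different normalization.

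*Proof.* The Karlin–McGregor formula [16], in the limit of coinciding starting and end points, gives $G(a)=\det C(a)/\det C_\infty$. The derivatives $\partial_TC$ are continuous by dominated convergence. By the Leibniz rule, $\partial_S\det C$ is the coefficient of $\prod_{i\in S}\epsilon_i$ in
$$\det\Big(C+\sum_{\emptyset\ne T\subset S}\ \prod_{i\in T}\epsilon_i\ \partial_TC\Big).$$
Only products over disjoint sets $T$ contribute to this coefficient. The integrals (6) therefore combine into one integral over $J_S$, and we may work at fixed $x_1<\dots<x_k$.

Let $\mathbf U$ and $\tilde{\mathbf U}$ have columns $U(x_i)$ and $\tilde U(x_i)$. Let $\boldsymbol\epsilon=\mathrm{diag}(\epsilon_i)$ and $\mathbf L_{ij}=\ell(x_j-x_i)$. Since $\mathbf L$ is strictly upper triangular, the sum over $T$ equals $\mathbf U(I-\boldsymbol\epsilon\mathbf L)^{-1}\boldsymbol\epsilon\tilde{\mathbf U}^{\mathsf T}$, and $\det(I-\boldsymbol\epsilon\mathbf L)=1$. Hence
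$$\det\big(C_m+\mathbf U(I-\boldsymbol\epsilon\mathbf L)^{-1}\boldsymbol\epsilon\tilde{\mathbf U}^{\mathsf T}\big)=\det C_m\,\det\big(I+\boldsymbol\epsilon(\tilde{\mathbf U}^{\mathsf T}C_m^{-1}\mathbf U-\mathbf L)\big). \tag{10}$$
The coefficient of $\epsilon_1\cdots\epsilon_k$ gives the theorem. ∎

## III. Degenerate maxima of the Airy process

The function $\mathsf A_x(z)=e^{2x^3/3+xz}\mathrm{Ai}(z+x^2)$ solves the heat equation. We replace (9) by
$$\phi_\lambda(x,u)=\mathsf A_x(u+\lambda),\qquad \psi_\lambda(x,u)=\mathsf A_{-x}(u+\lambda),\qquad\lambda>0. \tag{11}$$
On $L^2(0,\infty)$ define
$$U_x(\lambda)=-2\mathsf A_x'(m+\lambda),\qquad B_m(\lambda,\lambda')=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(\lambda+\lambda'+2m)\big).$$
One has $\det(I-B_m)=\mathcal F_1(2^{2/3}m)>0$, where $\mathcal F_1$ is the GOE Tracy–Widom distribution function [18].

**Theorem 2.** *The process $H(x)=\mathcal A_2(x)-x^2$ has the degeneracy densities*
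$$\rho_k(x;m)=\mathcal F_1(2^{2/3}m)\det_{1\le i,j\le k}K_m(x_i,x_j), \tag{12}$$
$$K_m(x,y)=\big\langle U_{-x},(I-B_m)^{-1}U_y\big\rangle-\frac{\mathbf 1_{x<y}}{\sqrt{4\pi(y-x)^3}} .$$
*The derivatives $\partial_SG$ are locally bounded in $a$, uniformly over bounded translations of the partition.*

*Proof.* We use the continuum statistics formula of Corwin, Quastel and Remenik [17], written in the basis $\mathrm{Ai}(\cdot+\lambda)$. For a continuous piecewise linear barrier $g$, it states that $\mathbb P(H\le g\text{ on }[-L,L])=\det(I-B^{g,L})$, where
$$B^{g,L}(\lambda,\lambda')=\iint\phi_\lambda(-L,v)\,P^{\rm hit}(v,v')\,\psi_{\lambda'}(L,v')\,dv\,dv' . \tag{13}$$
Here $P^{\rm hit}(v,v')$ is $P_{2L}(v-v')$ times the probability that the Brownian bridge from $(-L,v)$ to $(L,v')$ exceeds $g$. The formula extends to step barriers by approximation from above and dominated convergence.

In Appendix A we let $L\to\infty$ and obtain
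$$G(a)=\det(I-B^a),\qquad B^a(\lambda,\lambda')=\int(w_\infty-w_a)\,du, \tag{14}$$
where $w_a$ is (5) for the pair $(\phi_\lambda,\psi_{\lambda'})$. We also show there that $B^a$ and all $\partial_TB^a$ are continuous in $a$ and bounded by $Ce^{-\lambda-\lambda'}$, with the stated uniformity. The integrand of (6) obeys the same bound, with $C$ replaced by an integrable function of $x$.

For the constant barrier $m$, the limit of (13) can be computed with a single cut at $0$. It equals
$$\int_{\mathbb R}\mathrm{Ai}(u+\lambda)\,\mathrm{Ai}(2m-u+\lambda')\,du=B_m(\lambda,\lambda').$$

By Hadamard's inequality, the Fredholm series of (14) can be differentiated term by term, and its sum commutes with the integral over $J_S$. The computation (10) then applies with $C_m=I-B_m$ and gives (12). ∎

For $k=1$, (12) is the formula of [2], which was also obtained by a rank one perturbation of (13). The $\rho_k$ are continuous where the $x_i$ are distinct, so they are nonnegative by (4). From now on they refer to $H$, and we set
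$$D_k(x)=\int_{\mathbb R}\rho_k(x;m)\,dm,\qquad D(s)=\int_{\mathbb R}D_2(x,x+s)\,dx .$$

## IV. Thermal fluctuations of the end-point

### A. Scaling and known properties

With $Z$ as in (1), put
$$\beta=(t/2)^{1/3},\qquad H_\beta(x)=\beta^{-1}\big[\log Z(t,2\beta^2x)+t/24\big].$$
In units of $2\beta^2$, the end-point has the law $\mu_\beta(dx)\propto e^{\beta H_\beta(x)}dx$. We use four published facts.

1. As $\beta\to\infty$, $H_\beta\to H$ in law, uniformly on compact sets [19].
2. Each moment of $H_\beta(0)$ and of $\sup_x(H_\beta(x)+x^2/2)$ is bounded uniformly in $\beta\ge1$ [20].
3. The process $H_\beta(x)+x^2$ is stationary [21].
4. $H_\beta$ is the top curve of the rescaled KPZ line ensemble [22]. Given the other curves and its own values outside an interval, it is a Brownian bridge reweighted by an increasing functional of the path.

Fact 1 resolves energies on the scale $1$, whereas two valleys share the Gibbs weight only if their energies differ by $O(1/\beta)$. We therefore need a local limit theorem, which will come from fact 4.

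Let $\zeta\ge0$ be smooth with compact support. Raising the path by $\zeta$ can only increase the weight in fact 4. The Cameron–Martin formula thus gives, for every functional $\mathcal G\ge0$,
$$\mathbb E\Big[\mathcal G(H_\beta+\zeta)\,e^{\frac12\int\zeta''H_\beta-\frac14\int\zeta'^2}\Big]\le\mathbb E\,\mathcal G(H_\beta). \tag{15}$$

### B. $k$ replicas

Let $\Sigma$ be the simplex $\{p_i\ge0,\ p_1+\dots+p_k=1\}$, with the measure $dp=dp_1\cdots dp_{k-1}$.

**Theorem 3.** *Let $k\ge2$, let $I_1,\dots,I_k$ be disjoint compact intervals of positive length, and put $p_i=\mu_\beta(I_i)$. For every continuous $g$ on $[0,1]^k$,*
$$\lim_{\beta\to\infty}\beta^{k-1}\,\mathbb E\big[p_1\cdots p_k\,g(p)\big]=\int_{I_1\times\dots\times I_k}D_k(x)\,dx\ \int_\Sigma g(p)\,dp, \tag{16}$$
*and the right side is finite.*

For $g=1$, the expectation is the probability that $k$ replicas in the same disorder end in $I_1,\dots,I_k$ respectively. This probability is therefore $\beta^{1-k}\big(\int D_k/(k-1)!+o(1)\big)$. On the same event, the Gibbs weights of the $k$ valleys are asymptotically uniform on the simplex.

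*Proof.* **Step 1: reduction.** By linearity we may assume $g\ge1$. Write $\bar g=\int_\Sigma g$ and $\mathcal D=\int_{I_1\times\dots\times I_k}D_k$. Let $I_0$ be the complement of the $k$ intervals, and let
$$F_i=\beta^{-1}\log\int_{I_i}e^{\beta H_\beta},\qquad 0\le i\le k.$$
By facts 1 and 2, $(F_0,\dots,F_k)$ converges in law to $(M_0,\dots,M_k)$, where $M_i=\sup_{I_i}H$. By Theorem 2 this limit has a density. Put
$$q_i=\frac{e^{\beta F_i}}{e^{\beta F_1}+\dots+e^{\beta F_k}},\qquad \Lambda=\beta^{k-1}q_1\cdots q_k\,g(q).$$
We claim that $\sup_\beta\mathbb E\Lambda<\infty$ and that
$$\liminf_{\eta\to0}\liminf_{\beta\to\infty}\mathbb E[\Lambda;F_0<F_1-\eta]\ \ge\ \bar g\mathcal D\ \ge\ \limsup_{\eta\to0}\limsup_{\beta\to\infty}\mathbb E[\Lambda;F_0<F_1+\eta]. \tag{17}$$

This implies the theorem, as one sees by splitting into three events.

- On $\{F_0<F_1-\eta\}$, the variable $\beta^{k-1}p_1\cdots p_k\,g(p)$ equals $\Lambda(1+o(1))$ uniformly.
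- On $\{F_0\ge F_1+\eta\}$, it is $O(\beta^{k-1}e^{-\beta\eta})$.
- On the remaining event it is at most $C\Lambda$, whose contribution vanishes by (17).

**Step 2: averaging over shifts.** Choose smooth functions $0\le\zeta_i\le1$ with disjoint compact supports and $\zeta_i=1$ on $I_i$. For $\eta\le1$ and $u\in[0,\eta]^k$, put $\zeta_u=\sum u_i\zeta_i$. Adding $\zeta_u$ raises $F_i$ by $u_i$ for $i\ge1$, and raises $F_0$ by at most $\eta$. It changes
$$\Xi=\sum_i\Big|\int\zeta_i''H_\beta\Big|$$
by at most a constant. By facts 2 and 3, each moment of $\Xi$ is bounded uniformly in $\beta$. For $R\ge1$, (15) gives
$$\mathbb E[\mathcal G(H_\beta+\zeta_u);\ \Xi\le R]\le e^{C\eta R}\,\mathbb E\,\mathcal G(H_\beta). \tag{18}$$

Let $\Lambda^\pm$ be the average of $\Lambda(H_\beta\pm\zeta_u)$ over $u\in[0,\eta]^k$. The map $(\beta(F_i-F_k))_{i<k}\mapsto(q_i)_{i<k}$ has Jacobian $q_1\cdots q_k$. So, as a function of the differences $F_i-F_k$, the ratio $\Lambda/\bar g$ is a probability density that concentrates at $0$ as $\beta\to\infty$. The ratio $\Lambda^\pm/\bar g$ is its convolution with the density of the differences $u_i-u_k$, which is the Lipschitz function
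$$\tau_\eta(F)=\eta^{-k}\Big(\eta-\max_{i\ge1}F_i+\min_{i\ge1}F_i\Big)_+ .$$
Hence $\Lambda^\pm\le\bar g\,\eta^{1-k}$, and $\Lambda^\pm-\bar g\,\tau_\eta(F)\to0$ uniformly as $\beta\to\infty$.

As $\eta\to0$, $\tau_\eta$ is in turn an approximate identity. By Theorem 2, the density of $(M_1,\dots,M_k)$ on $\{M_0\le a_0\}$ is jointly continuous in its arguments and in $a_0$, with diagonal values given by (4). Therefore, for fixed $c\in\mathbb R$ and $R'>0$,
$$\lim_{\eta\to0}\lim_{\beta\to\infty}\mathbb E\big[\Lambda^\pm;\ F_0<F_1+c\eta,\ |F_1|\le R'\big]=\bar g\int_{-R'}^{R'}dm\int_{I_1\times\dots\times I_k}\rho_k(x;m)\,dx. \tag{19}$$

**Step 3: lower bound.** Apply (18) to $\mathcal G=\Lambda\mathbf 1_{F_0<F_1-\eta}$ with $R=\eta^{-1/2}$, and average over $u$. This gives
$$e^{C\sqrt\eta}\,\mathbb E[\Lambda;F_0<F_1-\eta]\ \ge\ \mathbb E[\Lambda^+;F_0<F_1-2\eta]-\bar g\,\eta^{1-k}\,\mathbb P(\Xi>\eta^{-1/2}).$$
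The last term tends to zero with $\eta$, uniformly in $\beta$. The first inequality of (17) follows from (19) on letting $R'\to\infty$.

**Step 4: upper bound.** Let $A\subset\{\Xi\le R\}$ be a set of paths, and let $A'$ contain $h+\zeta_u$ for all $h\in A$ and $u\in[0,\eta]^k$. Apply (18) to $\mathcal G(h)=(\Lambda\mathbf 1_A)(h-\zeta_u)$ and average over $u$:
$$\mathbb E[\Lambda;A]\le e^{C\eta R}\,\mathbb E[\Lambda^-;A']\le e^{C\eta R}\,\bar g\,\eta^{1-k}\,\mathbb P(A'). \tag{20}$$
We use this three times.

First take $A=\{R/2<\Xi\le R\}$ and $\eta=1/R$. The bound is $CR^{k-1}\mathbb P(\Xi>R/2-C)$. Summing over dyadic values shows that $\mathbb E[\Lambda;\Xi>R]\to0$ as $R\to\infty$, uniformly in $\beta$.

Next fix $R$ and take $\eta=1$. Then $\mathbb E[\Lambda;\Xi\le R]$ is bounded, so $\sup_\beta\mathbb E\Lambda<\infty$. Since $F_1$ is tight, we also get $\mathbb E[\Lambda;\Xi\le R,|F_1|>R']\to0$ as $R'\to\infty$, uniformly in large $\beta$.

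Finally fix $R$ and $R'$, and take
$$A=\{\Xi\le R,\ |F_1|\le R',\ F_0<F_1+\eta\},\qquad A'=\{|F_1|\le R'+1,\ F_0<F_1+2\eta\}.$$
By (19) and (20), the upper limit of $\mathbb E[\Lambda;A]$ as $\beta\to\infty$ and then $\eta\to0$ is at most $\bar g\mathcal D$. This proves (17). ∎

### C. The thermal variance and the response to a force

Let $V(\mu)$ denote the variance of a measure $\mu$, and let $X(\theta)$ be the maximizer of $H(x)+\theta x$. This is the zero-temperature end-point under a force $\theta$. The next theorem shows that the two-valley samples of Theorem 3 carry the whole thermal variance. Its proof uses the link between droplets and the jumps of $X$, which is familiar in the physics literature [7, 25].

**Theorem 4.** *Let $\Phi$ be a function on probability measures, continuous for the Wasserstein distance $W_2$, with $|\Phi(\mu)|\le C(1+\int x^2d\mu)^C$. Then*
$$\lim_{\beta\to\infty}\beta\,\mathbb E\big[V(\mu_\beta)\Phi(\mu_\beta)\big]=\int_{x<y}(y-x)^2D_2(x,y)\int_0^1\Phi\big((1-p)\delta_x+p\delta_y\big)\,dp\,dx\,dy. \tag{21}$$
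*Moreover $\int_0^\infty s^2D(s)\,ds=\frac12$, and the mean number of jumps of $X$ with size in $ds$, per unit force, is $sD(s)\,ds$.*

Since $\mathrm{Var}_t=4\beta^4V(\mu_\beta)$, the choice $\Phi=V^{n-1}$ gives (2). Since (21) is a weak convergence, it also applies to the bounded and almost everywhere continuous function $V^{-1}\mathbf 1_{V>v}$. For every $v>0$ this gives
$$\lim_{\beta\to\infty}\beta\,\mathbb P\big(V(\mu_\beta)>v\big)=4\int_{2\sqrt v}^\infty D(s)\,\operatorname{artanh}\sqrt{1-4v/s^2}\;ds .$$

*Proof.* **Step 1: averaging over the force.** Let $\mu^\theta_\beta(dx)\propto e^{\beta\theta x}\mu_\beta(dx)$, and let $\hat\mu_\beta^\theta$ be its translate by $-\theta/2$. By fact 3, $\hat\mu^\theta_\beta$ has the law of $\mu_\beta$. The mean $\bar x_\beta(\theta)$ of $\mu_\beta^\theta$ has derivative $\beta V(\mu_\beta^\theta)>0$. Let $\theta_\beta(y)$ be its inverse function. Averaging over $\theta\in[0,1]$ and changing variables,
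$$\beta\,\mathbb E[V(\mu_\beta)\Phi(\mu_\beta)]=\mathbb E\int_{\bar x_\beta(0)}^{\bar x_\beta(1)}\Phi\big(\hat\mu_\beta^{\theta_\beta(y)}\big)\,dy . \tag{22}$$

Put $Y_\beta=1+|\sup_x(H_\beta(x)+x^2/2)|+|\int_0^1H_\beta|$. By Jensen's inequality on $[0,1]$, the density of $\mu^\theta_\beta$ is at most $e^{\beta(Y_\beta-x^2/4)}$ for $\theta\in[0,1]$. It is therefore at most $e^{-\beta x^2/8}$ where $x^2\ge8Y_\beta$. Hence the integral in (22) is bounded by a constant times a power of $Y_\beta$, and it is uniformly integrable by facts 2 and 3. For $\Phi=1$, (22) gives $\beta\,\mathbb EV(\mu_\beta)=\frac12$.

**Step 2: the jumps of $X$.** The increments of $H$ are locally absolutely continuous with respect to Brownian motion [23]. The concave majorant of a Brownian path on a compact interval has locally finitely many vertices in the interior, and the path touches it only at its vertices [24]. Consequently, almost surely, $X$ is a step function on $[0,1]$ with finitely many jumps $\theta_j$. At $\theta_j$ there are exactly two maximizers $x_j^-<x_j^+$, and at all other $\theta$ there is one. By stationarity of $\mathcal A_2$, no jump occurs at $0$ or $1$.

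**Step 3: the limit of (22).** Any sequence $\beta\to\infty$ has a subsequence along which we can realize $H_\beta\to H$ almost surely, with $Y_\beta$ bounded. If $\theta_\beta\to\theta$, the measures $\mu_\beta^{\theta_\beta}$ are precompact for $W_2$ by Step 1. By Laplace's method, their limit points are supported on the maximizers of $H(x)+\theta x$. Thus $\bar x_\beta(\theta)\to X(\theta)$ away from the jumps.

Let $y=(1-p)x_j^-+px_j^+$ with $0<p<1$. Then $\theta_\beta(y)\to\theta_j$. The measure $\mu_\beta^{\theta_\beta(y)}$ has mean $y$, so it converges to $(1-p)\delta_{x_j^-}+p\delta_{x_j^+}$. The intervals $(x_j^-,x_j^+)$ cover $(X(0),X(1))$ up to finitely many points. It follows that (22) converges to
$$\int(y-x)\int_0^1\Phi\big((1-p)\delta_x+p\delta_y\big)\,dp\ \nu(dx\,dy), \tag{23}$$
where $\nu$ is the mean measure of the points $(x_j^--\theta_j/2,\ x_j^+-\theta_j/2)$. We have used the continuity of $\Phi$ only at measures with $V>0$.

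**Step 4: identification of $\nu$.** Let $\varphi$ be continuous with compact support in $\{x<y\}$, and take $\Phi(\mu)=V(\mu)^{-1}\iint\varphi\,d\mu\,d\mu$. This is bounded because $|\varphi|\le C(y-x)^2$. By Theorem 3 and approximation of $\varphi$ by step functions, the left side of (22) tends to $\int\varphi D_2$. On the other hand, (23) equals $\int\varphi\,(y-x)^{-1}d\nu$.

Hence $\nu=(y-x)D_2\,dx\,dy$. This proves (21) and the statement on the jumps. The choice $\Phi=1$ gives the sum rule. ∎

## V. Intervals that contain no end-point

The Airy sheet $\mathcal S(x,y)$ is the rescaled optimal energy from $x$ to $y$. We use the following properties from [13].

- $\mathcal S$ is continuous, and $\mathcal S(x,\cdot)$ has the law of $H(\cdot-x)$.
- For $y<y'$, the difference $\mathcal S(x,y')-\mathcal S(x,y)$ is nondecreasing in $x$.
- Almost surely, $\mathcal S(x,y)+(x-y)^2=O\big(\log^2(2+|x|+|y|)\big)$.

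Let $\mathcal E$ be the set of all $y$ that maximize $\mathcal S(x,\cdot)$ for some $x\in\mathbb R$.

**Theorem 5.** *For every $r>0$, formula (3) holds. Equivalently,*
$$\mathbb P\big(\mathcal E\cap[0,r]=\emptyset\big)=\int_{y_1<y_2<y_3}\big[\min(r,\ y_2-y_1,\ y_3-y_2,\ y_3-y_1-r)\big]_+\,D_3(y)\,dy .$$

The left side involves all starting points, and the right side involves only one. They are connected by the following identity, proved in Appendix B. Let $h_1(x),h_2(x),h_3(x)$ be the maxima of $\mathcal S(x,\cdot)$ over $(-\infty,0]$, $[0,r]$ and $[r,\infty)$. The differences $h_2-h_1$ and $h_3-h_2$ are continuous and nondecreasing.

**Lemma 2.** *Let $\Phi(x,h_1,h_2,h_3)$ be smooth and bounded, with bounded first derivatives. Suppose that for some $C$ it vanishes unless $|x|\le C$, $|h_3-h_1|\le C$ and $h_2\le\min(h_1,h_3)-1/C$. Then, with $\partial_j=\partial/\partial h_j$,*
$$\mathbb E\int\Phi\ d(h_3-h_1)(x)=-\int\mathbb E\big[(\partial_1+2\partial_2+\partial_3)\Phi\big]\,dx . \tag{24}$$

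*Proof of Theorem 5.* The function $h_3-h_1$ increases from $-\infty$ to $+\infty$. Let $x^*$ be its last zero, and put $d=h_1(x^*)-h_2(x^*)$. By monotonicity, $h_1-h_2\ge d$ to the left of $x^*$, and $h_3-h_2\ge d$ to the right. Both are equalities at $x^*$. Therefore $\mathcal E\cap[0,r]=\emptyset$ if and only if $d>0$.

Let $\varphi_\epsilon$ be a smooth probability density on $[\epsilon,2\epsilon]$, with distribution function $\Theta_\epsilon$. Let $0\le\kappa,\omega\le1$ be smooth with compact support. We apply (24) to
$$\Phi=\kappa(x)\,\omega(h_1)\,\varphi_\epsilon(h_3-h_1)\,\Theta_\epsilon(h_1-h_2).$$

On the left side, $\varphi_\epsilon(h_3-h_1)\,d(h_3-h_1)$ is a probability measure on $\{x>x^*\}$ that concentrates at $x^*$ as $\epsilon\to0$. On its support $h_1-h_2\le d$, so the integral vanishes when $d\le0$. The left side thus tends to $\mathbb E[\kappa(x^*)\,\omega(h_1(x^*));\,d>0]$.

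On the right side,
$$-(\partial_1+2\partial_2+\partial_3)\Phi=\kappa(x)\,\varphi_\epsilon(h_3-h_1)\big[\omega(h_1)\varphi_\epsilon(h_1-h_2)-\omega'(h_1)\Theta_\epsilon(h_1-h_2)\big].$$
Let $G_x$ be the distribution function $G$ of $H$ for the cuts $-x$ and $r-x$. The continuity and the local bounds of Theorem 2 allow us to let $\epsilon\to0$:
$$\mathbb E[\kappa(x^*)\,\omega(h_1(x^*));\,d>0]=\iint\kappa(x)\big[\omega(m)\,\partial_{\{1,2,3\}}G_x-\omega'(m)\,\partial_{\{1,3\}}G_x\big]\,dm\,dx,$$
where the derivatives are taken at $(m,m,m)$.

By (4) and Theorem 4, $\int\partial_{\{1,3\}}G_x\,dm\le\int_r^\infty D(s)\,ds<\infty$. Let $\omega\uparrow1$ with $\sup|\omega'|\to0$, so that the second term disappears. Then let $\kappa\uparrow1$. Monotone convergence and (4) give (3), with $z=-x$. Integrating over $z$ gives the second form. ∎

As a check on the normalization, which is not part of the proof, let $r\to0$. At short distances (12) gives $\rho_3\approx\rho_1\,\ell(y_2-y_1)\,\ell(y_3-y_2)$. Integrating over $y_1$ and $y_3$ leaves the arcsine density $1/\big(\pi\sqrt{(y_2-z)(z+r-y_2)}\big)$, whose mass is $1$, as it should be.

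## VI. Conclusion

The joint density of the maximum and its position found by Rambeau and Schehr is the first member of a determinantal family, both for $N$ vicious bridges and for the Airy process. In the Airy case, the $k$-th member gives the probability that $k$ replicas of a long continuum polymer end in distinct valleys. The second member gives the moments of the thermal variance and the jumps under a force, and the third gives the gaps between optimal end-points.

These results concern the end-point only. We have not treated the shape of a droplet along the polymer, or lattice polymers with general weights. The proof of Theorem 3 does apply to any other model that satisfies the four facts of Section IV A.

## Appendix A: Estimates for the Airy functions

**Bounds on the weights.** Let $a$ stay in a compact set, and let the cuts stay in $[-c+1,c-1]$ with fixed spacings. For every $c'\ge c$,
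$$|\mathsf A_x(z)|+|\mathsf A_x'(z)|\le C_{c'}e^{-c'z},\qquad z\in\mathbb R,\quad |x|\le c-1 .$$
The three kinds of factors in $w_a$ and $w_\infty$ are therefore bounded, respectively, by constants times
$$e^{-\lambda-cu_1},\qquad e^{-3c|u_i-u_{i-1}|},\qquad e^{-\lambda'-cu_{n-1}} . \tag{A1}$$

Call a factor *localized* if it satisfies its bound (A1) with an extra factor $e^{-4c\max(-u_j,0)}$, where $u_j$ is one of its arguments. Taking $c'=3c$ shows that $\phi-\phi^a$, $\partial_a\phi^a$ and their analogues for $\psi$ are localized. So are
$$P_t(v-w)-Q_a^t(v,w)=P_t(|a-v|+|a-w|)$$
and $\partial_aQ^t_a$, by Gaussian decay. A product with at least one localized factor is bounded by the integrable function
$$Ce^{-\lambda-\lambda'}\,e^{-2c|u_j|}\prod_ie^{-2c|u_i-u_{i-1}|}.$$

The difference $w_\infty-w_a$ telescopes into $n$ such products, and $\partial_Tw_a$ is such a product for $T\ne\emptyset$. This proves the bounds on $B^a$ and $\partial_TB^a$. Their continuity follows by dominated convergence, since at a given $a$ the factors are continuous for almost every $u$.

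**The limit $L\to\infty$.** In (13), insert the heights at the cuts and integrate first over $v$ and $v'$. The result is the kernel in (14), with $\phi^{a_1}(u)$ replaced by $\int\phi_\lambda(-L,v)Q_{a_1}^{s}(v,u)\,dv$, where $s=L+b_1$, and similarly for $\psi$. The change in $\phi^{a_1}$ is
$$-\mathbf 1_{u<a_1}\int_{a_1}^\infty\phi_\lambda(-L,v)\,\big[P_s(v-u)-P_s(v+u-2a_1)\big]\,dv .$$
For large $L$ and $v\ge a_1$, one has
$$|\phi_\lambda(-L,v)|\le e^{-L^3-\lambda-L(v-a_1)},\qquad P_s(z)\le e^{9c^2s-3c|z|}.$$
The change is thus a localized factor with constant $O(e^{-L^3+9c^2L})$. The same holds for $\psi$. By Hadamard's inequality the Fredholm determinants converge, which proves (14).

**Absolute convergence in Lemma 1.** The asymptotics of $\mathrm{Ai}$ give $|U_x(\lambda)|\le Ce^{-\lambda-|x|^3}$ for $x\le0$. The heat equation gives $|U_x(\lambda)|\le Ce^{-\lambda+x}$ for $x\ge0$. The integral of $f_s(m-v)$ against $|\phi^m|$ or $|\psi^m|$ grows at most exponentially in $s$, so the cubic decay controls the two half-lines. If a cut $b$ separates $x$ from $y$, then
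$$\ell(y-x)\le C|x-b|^{-3/4}|y-b|^{-3/4},$$
which controls the singularities at the cuts. Hence the integrand of (6) is at most $e^{-\lambda-\lambda'}$ times an integrable function on $J_T$, and the exchanges of integrals in Lemma 1 are justified.

## Appendix B: Proof of Lemma 2

We combine Gaussian integration by parts with an exchange of paths. This idea is due to Gu and Quastel [26], and related identities for the O'Connell–Yor polymer appear in [27]. We apply it to polymers with a common starting point and different terminal conditions.

**Step 1: approximations.** Let $W_1,\dots,W_N$ be independent two-sided Brownian motions. A path $\gamma=(x=t_0<t_1<\dots<t_N)$ has end-point $y=t_N-N^{1/3}/2$ and energy
$$\mathcal H(\gamma)=\sum_{i=1}^N\big[W_i(t_i)-W_i(t_{i-1})\big]-2N^{1/3}(y-x)-2N^{2/3}.$$
The supremum $\mathcal S_N(x,y)$ of $\mathcal H$ converges in law to $\mathcal S$, uniformly on compact sets [13].

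Fix $L>r$, and redefine $h_j$ as the maximum over the block $\mathcal B_j$, where
$$\mathcal B_1=[-L,0],\qquad\mathcal B_2=[0,r],\qquad\mathcal B_3=[r,L],\qquad\mathcal B_0=\{L\le|y|\le L+1\}.$$
Multiply $\Phi$ by a smooth function of $h_1-h_0$ that equals $0$ below $C+1$ and $1$ above $C+2$. On the support of the new $\Phi$,
$$\max(h_0,h_2)<\min(h_1,h_3). \tag{B1}$$

Consider functions $h_j$ for which $h_3-h_1$ is nondecreasing. The two random integrals in (24) are then bounded functionals of the $h_j$, continuous for uniform convergence on $|x|\le C$. It therefore suffices to prove (24) for $\mathcal S_N$, with $N$ large, and the new $\Phi$. We can then let $N\to\infty$ and $L\to\infty$. In the last limit $h_0\to-\infty$, so the extra factor disappears.

For $j=1,3$ let $g_j(y)=-\alpha\,\mathrm{dist}(y,\mathcal B_j)$, with $\alpha>0$. For $j=0,2$ let $g_j$ be $0$ on $\mathcal B_j$ and $-\infty$ outside. With an auxiliary inverse temperature $\beta$, put
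$$F_j(x)=\beta^{-1}\log\int e^{\beta(\mathcal H(\gamma)+g_j(y))}\,dt_1\cdots dt_N .$$
Let $\langle\cdot\rangle_j$ be the corresponding Gibbs average, and let $\langle\cdot\rangle_{ij}$ be the average over two independent paths $\gamma,\gamma'$ of types $i,j$.

The point-to-point partition function is totally positive of order two, because it is a composition of kernels $\mathbf 1_{s<t}\,e^{\beta(W(t)-W(s))}$ with positive multipliers. Since $g_3-g_1$ is nondecreasing, so is $F_3-F_1$. In the next two steps, $\Phi$ is evaluated at the $F_j$.

**Step 2: integration by parts.** First replace each $W_i$ by its convolution with an even mollifier of width $\varepsilon$. Let $\dot{\mathcal H}(\gamma)$ be the derivative of $\mathcal H$ under translation of the whole path. Then
$$F_i'(x)=\langle\dot{\mathcal H}+g_i'(y)\rangle_i,\qquad i=1,3.$$
The covariance $\Omega_\varepsilon(\gamma,\gamma')$ of $\dot{\mathcal H}(\gamma)$ and $\mathcal H(\gamma')$ is bounded by $2N$. It is antisymmetric, by translation invariance. Gaussian integration by parts gives
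$$\mathbb E\big[\Phi\,\langle\dot{\mathcal H}\rangle_i\big]=\sum_{j=0}^3\mathbb E\big[\partial_j\Phi\,\langle\Omega_\varepsilon\rangle_{ij}\big].$$
The terms coming from the Gibbs weight are $\beta\langle\Omega_\varepsilon(\gamma,\gamma)\rangle_i-\beta\langle\Omega_\varepsilon\rangle_{ii}$, and they vanish by antisymmetry.

Put $s_i=\operatorname{sgn}(t_i-t_i')$, so that $s_0=0$. Let $o_i=1$ if the intervals $(t_{i-1},t_i)$ and $(t'_{i-1},t'_i)$ overlap, and $o_i=0$ otherwise. As $\varepsilon\to0$, for almost every pair of paths,
$$\Omega_\varepsilon\to\sum_i\big[\operatorname{sgn}(t_i-t'_{i-1})-s_i-s_{i-1}+\operatorname{sgn}(t_{i-1}-t'_i)\big]=-\sum_io_i(s_{i-1}+s_i)=:\Omega .$$
In this limit the Gibbs measures converge in total variation, and the $F_j$ converge locally uniformly.

**Step 3: exchange of paths.** The two paths start at the same point, so $o_1=1$. Let $l$ be the last index with $o_l=1$, and exchange $t_i$ with $t_i'$ for all $i<l$. The overlap on line $l$ ensures that the results are again paths.

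This map is an involution. It preserves Lebesgue measure, the total energy, both end-points and all the $o_i$. It reverses $s_i$ for $i<l$, and so $\langle\Omega\rangle_{ij}=-\langle s_l\rangle_{ij}$. There is no overlap after line $l$, so $s_l=s_N$.

Write $\sigma_{ij}=\langle\operatorname{sgn}(y-y')\rangle_{ij}$. Integrating Step 2 over $x$ and letting $\varepsilon\to0$, we obtain
$$\mathbb E\int\Phi\,d(F_3-F_1)=\int\mathbb E\Big[\Phi\big(\langle g_3'\rangle_3-\langle g_1'\rangle_1\big)+\sum_{j=0}^3(\sigma_{1j}-\sigma_{3j})\,\partial_j\Phi\Big]dx. \tag{B2}$$

**Step 4: zero temperature.** As $\beta\to\infty$, $F_j$ converges uniformly on $|x|\le C$ to $h_j^\alpha=\max_y(\mathcal S_N+g_j)$. Let $A_\alpha$ be the event that, for $|x|\le C$ and $j=1,3$, all the maximizers lie within distance $\min(1,r)$ of $\mathcal B_j$. The supremum of $|\mathcal S_N(x,y)|/(1+|y|)$ over $|x|\le C$ and all admissible $y$ has all moments. Hence $\mathbb P(A_\alpha^c)=o(1/\alpha)$.

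Suppose that $A_\alpha$ holds and that $(x,h^\alpha(x))$ lies in the support of $\Phi$. For $j=1,3$, a maximizer outside the interior of $\mathcal B_j$ would lie in $\mathcal B_0\cup\mathcal B_2$, which contradicts (B1). So all these maximizers are interior. As $\beta\to\infty$, it follows that $\langle g_j'\rangle_j\to0$ for $j=1,3$, and that
$$\sigma_{1j}-\sigma_{3j}\ \to\ 0,\ -1,\ -2,\ -1\qquad\text{for }j=0,1,2,3 .$$
Outside the support of $\Phi$, the integrand on the right of (B2) tends to zero. On $A_\alpha^c$ it is $O(\alpha)$.

Thus (24) holds for the $h_j^\alpha$, up to an error that vanishes as $\alpha\to\infty$. In that limit $h_j^\alpha\to h_j$ uniformly on $|x|\le C$, which proves the lemma. ∎

## References

[1] J. Rambeau and G. Schehr, Phys. Rev. E **83**, 061146 (2011); arXiv:1102.1640.

[2] G. Moreno Flores, J. Quastel and D. Remenik, Commun. Math. Phys. **317**, 363 (2013).

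[3] G. Schehr, J. Stat. Phys. **149**, 385 (2012).

[4] J. Baik, K. Liechty and G. Schehr, J. Math. Phys. **53**, 083303 (2012).

[5] S. Das and W. Zhu, *Localization of the continuum directed random polymer*, arXiv:2203.03607.

[6] U. Schulz, J. Villain, E. Brézin and H. Orland, J. Stat. Phys. **51**, 1 (1988).

[7] M. Mézard, J. Phys. France **51**, 1831 (1990).

[8] D. S. Fisher and D. A. Huse, Phys. Rev. B **43**, 10728 (1991).

[9] T. Hwa and D. S. Fisher, Phys. Rev. B **49**, 3136 (1994).

[10] P. Le Doussal and C. Monthus, Physica A **317**, 140 (2003); C. Monthus and P. Le Doussal, Eur. Phys. J. B **41**, 535 (2004).

[11] I. Corwin, A. Hammond, M. Hegde and K. Matetski, *Exceptional times when the KPZ fixed point violates Johansson's conjecture on maximizer uniqueness*, Electron. J. Probab. **28** (2023).

[12] D. Dauvergne, *Non-uniqueness times for the maximizer of the KPZ fixed point*, Adv. Math. (2024).

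[13] D. Dauvergne, J. Ortmann and B. Virág, Acta Math. **229**, 201 (2022).

[14] Y. Gu, J. Quastel and T. Xian, *Height function covariance and point-to-line coalescence in the directed landscape*, arXiv:2611.33444.

[15] R. Zhang, *Coalescence and the two-point covariance in the directed landscape*, arXiv:2611.30085.

[16] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[17] I. Corwin, J. Quastel and D. Remenik, Commun. Math. Phys. **317**, 347 (2013).

[18] P. L. Ferrari and H. Spohn, J. Phys. A **38**, L557 (2005).

[19] J. Quastel and S. Sarkar, J. Amer. Math. Soc. **36**, 251 (2023); B. Virág, arXiv:2008.07241; X. Wu, *Convergence of the KPZ line ensemble*, Int. Math. Res. Not. (2023).

[20] I. Corwin and P. Ghosal, Duke Math. J. **169**, 1329 (2020); I. Corwin, P. Ghosal and A. Hammond, Ann. Probab. **49**, 832 (2021).

[21] G. Amir, I. Corwin and J. Quastel, Comm. Pure Appl. Math. **64**, 466 (2011).

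[22] I. Corwin and A. Hammond, Probab. Theory Relat. Fields **166**, 67 (2016).

[23] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[24] P. Groeneboom, Ann. Probab. **11**, 1016 (1983); J. Pitman and N. Ross, Probab. Theory Relat. Fields **153**, 771 (2012).

[25] P. Le Doussal, Ann. Phys. **325**, 49 (2010).

[26] Y. Gu and J. Quastel, *Integration by parts and invariant measure for KPZ*, arXiv:2409.08465.

[27] F. Rassoul-Agha, X. Shen, R. Zhang and G. Zheng, *Coalescence and fluctuations of O'Connell–Yor polymers via the free-energy correlation profile*, arXiv:2609.02064.
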